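\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\diag}{\operatorname{diag}}

\title{Block Diagonal Subspace Segmentation via Reflections: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the block diagonal theorem of Lu, Min, Zhao, Zhu, Huang and Yan. For data $X$ taken from independent subspaces, the theorem says that every minimizer of $f(Z)$ subject to $X=XZ$ is block diagonal, and that each block is optimal for its own subspace, provided that $f$ obeys the Enforced Block Diagonal (EBD) conditions. The existing proofs follow each column of the solution through the subspaces and then need the conditions for $k$ blocks. We use a symmetry instead. Negating some of the subspaces is a linear map, so the constraint survives a change of sign of the off-diagonal blocks, and averaging removes them. The EBD conditions are then applied only in the two-block form in which they are stated. The same identity proves the companion theorem on orthogonal subspaces.
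\end{abstract}

\section{Introduction}
Many data sets in computer vision, such as trajectories of moving objects and images of faces, lie close to a union of linear subspaces. Subspace segmentation asks which points share a subspace. We consider its noise free form.

\begin{definition}
(Subspace Segmentation) Let $\mathcal{S}_1,\dots,\mathcal{S}_k$ be subspaces of $\mathbb{R}^d$, and let $X=[X_1,\dots,X_k]\in\mathbb{R}^{d\times n}$, where the $n_i\geq1$ columns of the group $X_i$ lie in $\mathcal{S}_i$. The problem is to recover the groups from the unlabeled columns.
\end{definition}

The subspaces are \emph{independent} if their sum is direct. An $n\times n$ matrix is \emph{block diagonal} if it has the form $Z_1\oplus\dots\oplus Z_k$ with $Z_i\in\mathbb{R}^{n_i\times n_i}$, where $\oplus$ places matrices along the diagonal. Used as an affinity matrix, it links no two points from different groups.

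\subsection{Prior Works}
Sparse Subspace Clustering (SSC) \cite{SSC}, Low-Rank Representation (LRR) \cite{LRR} and Least Squares Regression (LSR) \cite{LSR} obtain their affinities from a problem of the form
\begin{equation}\label{Eq_gen}
\min f(Z)\quad\text{s.t.}\quad X=XZ,
\end{equation}
with $f$ the $\ell^1$-norm, the nuclear norm and the Frobenius norm, respectively. Some methods add the side constraints $\diag(Z)=0$ or $Z\geq0$. Block diagonal solutions were first established for one objective at a time \cite{SSC,LRR}. Lu \emph{et al.} \cite[Theorem 2]{LSR} then treated all objectives that obey their EBD conditions. This is the theorem we reprove.

Their proof splits an optimal solution into its $k$ diagonal blocks and a remainder $Z^C$. For each data point, say in $\mathcal{S}_l$, it shows that the corresponding column of $XZ^C$ lies both in $\mathcal{S}_l$ and in the sum of the other subspaces. Hence $XZ^C=0$, and the remainder can be dropped. The conclusion is then drawn from $k$-block versions of the EBD conditions. The conditions are stated for two blocks, so this step contains an implicit induction: one passes through a chain of intermediate matrices, checks that they stay in the domain, and tracks the case of equality.

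Later works widen the class of objectives \cite[Theorem 1]{CASS}, \cite[Theorems 1 and 3]{BDR} and keep the argument by decomposition and intersection. The analysis of affine subspaces in \cite{Affine} invokes the theorem as a known result. For orthogonal subspaces, \cite[Theorem 3]{LSR} relies on a separate argument from \cite{SSQP}. The proofs in \cite{LSR,BDR} are the simplest proofs of the general theorem that we know of.

\subsection{Paper Contributions}
The existing proof is already short, and we simplify it in two places. First, one matrix identity, which comes from a reflection of the data, replaces the analysis of the columns of $XZ^C$. Second, we cut the same optimal solution at each boundary between groups, which removes the passage from two blocks to $k$ blocks. The identity also covers orthogonal subspaces, so no second argument is needed.

Several ingredients are borrowed. Comparing an optimal solution with a truncation of itself goes back to \cite{SSC,LRR,LSR}. Writing the block diagonal part of a matrix as an average of conjugates is the classical pinching device \cite{Bhatia}. The use of symmetry to block diagonalize optimization problems is standard in semidefinite programming \cite{GP}. Our contribution is the observation that independent subspaces supply such a symmetry for (\ref{Eq_gen}), and the proof that results. We have not found this proof in the literature.

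\section{Theoretical Analysis}
For a data matrix $U$, let $\Omega(U)=\{Z\mid U=UZ\}$. Either or both of the side constraints $\diag(Z)=0$ and $Z\geq0$ may be included in this definition, with the same choice for all $U$. Problem (\ref{Eq_gen}) minimizes $f$ over $\Omega(X)$. By block multiplication, for matrices of matching sizes,
\begin{equation}\label{Eq_sum}
A\oplus D\in\Omega([U,V])\iff A\in\Omega(U)\ \text{and}\ D\in\Omega(V).
\end{equation}
We now recall the conditions of \cite{LSR} on the real-valued function $f$. That paper uses the single letter $\Omega$ for matrices of all sizes, and we make the sizes explicit.

\medskip
\noindent\textbf{Enforced Block Diagonal Conditions.}
Let $[U,V]$ be a run $[X_a,\dots,X_b]$ of consecutive groups, cut between two groups. Whenever the correspondingly partitioned matrices
\[
Z=\begin{bmatrix}A&B\\C&D\end{bmatrix}
\quad\text{and}\quad
Z^D=\begin{bmatrix}A&0\\0&D\end{bmatrix}
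\]
both lie in $\Omega([U,V])$, the conditions are:\footnote{The matrix $Z=0$ is exempted in \cite{LSR}, which makes no difference. For $Z=0$, conditions (1) and (2) are trivial. Moreover, $Z=0$ is feasible only if $[U,V]=0$. In that case condition (3) for $Z=0$ is the same equation as condition (3) for the nonzero feasible matrix with $A=0$, $D=0$ and all entries of $B,C$ equal to $1$.}
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item $f(ZP)=f(Z)$ for each permutation matrix $P$ with $ZP\in\Omega([U,V])$;
\item $f(Z)>f(Z^D)$ unless $B=0$ and $C=0$;
\item $f(Z^D)=f(A)+f(D)$.
\end{enumerate}

We ask for these only on feasible matrices and only at cuts between groups, so an $f$ that satisfies them on a larger domain is covered as well. The sufficient sampling assumption of \cite{LSR} serves to provide a nontrivial solution. We omit it, since the statement holds for every optimal solution that exists. Condition (1) is not needed either.

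\begin{theorem}[{\cite[Theorem 2]{LSR}}]\label{Thm_main}
Let the subspaces be independent, and let $Z^*$ minimize $f$ over $\Omega(X)$.
\begin{enumerate}
\item[(a)] Under EBD condition (2), $Z^*=Z_1^*\oplus\dots\oplus Z_k^*$ with $Z_i^*\in\mathbb{R}^{n_i\times n_i}$.
\item[(b)] Under EBD conditions (2) and (3), each $Z_i^*$ minimizes $f$ over $\Omega(X_i)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.}
(a) Cut $X$ after $X_m$, where $1\leq m<k$, and write accordingly
\[
Z=Z^*=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
JZJ=\begin{bmatrix}A&-B\\-C&D\end{bmatrix}.
\]
Since the sum of the subspaces is direct, there is a linear map $R$ of $\mathbb{R}^d$ that acts as $+1$ on $\mathcal{S}_1,\dots,\mathcal{S}_m$ and as $-1$ on $\mathcal{S}_{m+1},\dots,\mathcal{S}_k$. Then $RX=XJ$, and so
\begin{equation}\label{Eq_key}
X(JZJ)=R(XZ)J=RXJ=XJ^2=X.
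\end{equation}
Hence the average $Z^D=\frac12(Z+JZJ)$ satisfies $XZ^D=X$, and it inherits any side constraints from $Z$. As $Z$ is optimal, condition (2) forces $B=0$ and $C=0$. Any two groups are separated by some cut, so $Z^*$ is block diagonal.

(b) Write $Z^*=L\oplus Z_i^*\oplus N$, omitting throughout $L$ if $i=1$ and $N$ if $i=k$. By (\ref{Eq_sum}), $Z_i^*\in\Omega(X_i)$, and $L\oplus Y\oplus N\in\Omega(X)$ for every $Y\in\Omega(X_i)$. Optimality, and condition (3) at the cuts before and after $X_i$, give
\[
f(L)+f(Z_i^*)+f(N)=f(Z^*)\leq f(L\oplus Y\oplus N)=f(L)+f(Y)+f(N).
\]
Thus $f(Z_i^*)\leq f(Y)$.\qed

\medskip
Table \ref{Tab_compare} compares this proof with the existing one. Each cut is made in $Z^*$ itself and uses nothing from the other cuts, which is why no induction appears.

\begin{table}[t]
\caption{The steps of the two proofs.}
\label{Tab_compare}
\centering
\begin{tabular}{p{2.3cm}|p{4.9cm}|p{4.1cm}}
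\hline
Step & Proof in \cite{LSR,BDR} & Proof by reflection\\ \hline
Independence & three subspace memberships and an intersection for each column & $RX=XJ$\\ \hline
Feasibility & collect the columns into $XZ^C=0$ and subtract & average two solutions of $X=XZ$\\ \hline
Condition (2) & extended to $k$ blocks, with its equality case & used as stated, on $Z^*$ only\\ \hline
Condition (3) & extended to $k$ blocks & used as stated, at two cuts\\ \hline
\end{tabular}
\end{table}

As in \cite{LSR}, the theorem is stated for columns listed group by group. If they are listed as $XP$ for a permutation matrix $P$, the map $Z\mapsto P^TZP$ is a bijection from $\Omega(X)$ to $\Omega(XP)$. The theorem therefore transfers whenever $f(P^TZP)=f(Z)$, which is the form that condition (1) takes in \cite{BDR,Affine}. Part (a) also applies unchanged when $f$ depends on $X$, as in \cite{BDR}, and under any side constraint that passes from $Z$ to $Z^D$, as in \cite{Affine}.

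\section{Subspace Segmentation via Reflections}
The proof of the main theorem is complete. This section applies the same reflection to two related results, keeping the notation $J$, $R$ and $Z^D$ for a cut after $X_m$.

\subsection{Orthogonal Subspaces}
With too few samples, the constraint $X=XZ$ is replaced by a penalty. For a matrix $E$ with columns $e_j$, let $\|E\|_{2,p}=(\sum_j\|e_j\|_2^p)^{1/p}$.

\begin{theorem}[{\cite[Theorem 3]{LSR}}]\label{Thm_orth}
Let the subspaces be pairwise orthogonal, and let $p,\lambda>0$. Consider the problem
\begin{equation}\label{Eq_pen}
\min\ \|X-XZ\|_{2,p}+\lambda f(Z),
\end{equation}
with or without the side constraints. If $f$ satisfies EBD condition (2) on all matrices admitted in this problem, then every optimal solution is block diagonal.
\end{theorem}

\noindent\textit{Proof.}
Let $Z$ be optimal, put $E=X-XZ$, and fix a cut. We may now take $R$ to be the orthogonal reflection in $\mathcal{S}_1+\dots+\mathcal{S}_m$. From $RX=XJ$ we get $X-XJZJ=REJ$, and therefore
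\[
X-XZ^D=\tfrac12(E+REJ).
\]
The $j$-th column of this matrix is $\frac12(e_j\pm Re_j)$, whose length is at most $\|e_j\|_2$. So passing from $Z$ to $Z^D$ does not increase the first term of (\ref{Eq_pen}). By condition (2) it strictly decreases the second term unless $Z=Z^D$. Hence $Z=Z^D$ at every cut.\qed

\medskip
The function $\|Z\|_F^2$ satisfies conditions (2) and (3), and it has the same minimizers on any set as $\|Z\|_F$. Theorems \ref{Thm_main} and \ref{Thm_orth} therefore contain the two block diagonal guarantees for LSR \cite[Theorems 4 and 5]{LSR}.

\subsection{Why Reflections?}
The reflection also gives information when condition (2) fails. As pointed out in \cite{BDR}, the nuclear norm violates the strict inequality in that condition. This happens even on feasible matrices.

\medskip
\emph{Example 1:} Let $u,v$ be linearly independent, $X_1=[u,-u]$ and $X_2=[v,-v]$. Let $Z=I+\mathbf{1}\mathbf{1}^T$, where $\mathbf{1}\in\mathbb{R}^4$ is the all-ones vector. Both $Z$ and $Z^D$ solve $X=XZ$, and both are positive semidefinite with trace $8$. Thus $\|Z\|_*=\|Z^D\|_*$ although $Z\neq Z^D$.

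\medskip
When the solution is unique, symmetry can take the place of any inequality for $f$.

\begin{theorem}\label{Thm_unique}
Let the subspaces be independent, and suppose that $Z\geq0$ is not imposed. If $f(JZJ)=f(Z)$ for every $Z\in\Omega(X)$ and every cut, and $f$ has a unique minimizer $Z^*$ over $\Omega(X)$, then $Z^*$ is block diagonal.
\end{theorem}

\noindent\textit{Proof.}
The matrix $JZ^*J$ satisfies (\ref{Eq_key}) and has the same diagonal as $Z^*$, so it is feasible. It also has the same objective value, so $JZ^*J=Z^*$. This says that $B=0$ and $C=0$ at every cut.\qed

\medskip
The nuclear norm is invariant under the orthogonal matrix $J$, and it has a unique minimizer subject to $X=XZ$ \cite[Theorem 3.1]{WeiLin}. So Theorem \ref{Thm_unique} recovers the known block diagonal property of LRR. This application is the only place where we rely on a cited result.

\section{Conclusions}
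We have reproved both parts of the block diagonal theorem of \cite{LSR}, with no additional hypothesis. Independence enters once, to provide a reflection with $RX=XJ$. The reflection turns any solution of $X=XZ$ into another with opposite off-diagonal blocks, and the average of the two is exactly the matrix that appears in the EBD conditions. For orthogonal subspaces the reflection preserves lengths, which gives the theorem for insufficient data as well.

\end{document}
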